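# A Short Convergence Proof for BigQUIC

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_1$-regularized Gaussian maximum likelihood estimator is a standard tool for learning sparse inverse covariance matrices. BigQUIC computes it by a Newton-type method that updates only some entries and uses an approximate Hessian. Its main convergence theorem says that the iterates tend to the optimum when gradients and subproblem solutions are exact and the approximate Hessians are uniformly bounded and uniformly positive definite. In this paper, we give a self-contained proof of about a page, which also covers every block rule that visits each entry within a bounded number of steps. The proof compares two optimality conditions one entry at a time and extracts no subsequences.

For an Armijo constant below $1/2$, the same comparison shows that BigQUIC converges with order $1+\nu$ when the Hessian error is $O(\|X_t-X^*\|^\nu)$, $0<\nu\le1$, with no nondegeneracy assumption. If the error is measured against the minimum-norm subgradient instead, we also need infinitely many unit steps, and an example shows that this condition cannot be omitted.

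## 1 Introduction

Given a $p\times p$ sample covariance matrix $S\succeq0$ and symmetric weights $\lambda_{ij}\ge0$, the sparse inverse covariance estimator is

$$X^*=\arg\min_{X\succ0}f(X),\qquad f(X)=\underbrace{-\log\det X+\operatorname{tr}(SX)}_{g(X)}+\underbrace{\textstyle\sum_{i,j}\lambda_{ij}|X_{ij}|}_{h(X)}. \tag{1}$$

QUIC [2] solves (1) by minimizing a quadratic model over a set of free entries and then backtracking. Hsieh, Sustik, Dhillon, Ravikumar and Poldrack [1] scaled it to a million variables, in part by approximating the Hessian. They showed that the resulting method, BigQUIC, still converges to $X^*$.

The proof in [1] extends that of [2], which adapts the coordinate gradient descent theory of Tseng and Yun [3] to the log-determinant barrier. These proofs study cluster points. They pass to a subsequence on which the iterates converge and the index sets are constant, and in [1] the approximate Hessians converge too. They show by contradiction that the directions vanish, take a limit in the subproblem, and prove that a zero direction means optimality on its block. The conclusion is then carried from block to block. For the rate, [1] argues that the support of $X^*$ is identified, reduces to a smooth problem, and invokes the theory of inexact Newton methods [8].

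Other analyses treat different settings. Lee, Sun and Saunders [4] give a brief argument for a single block, but Salzo [5] points out that it proves only that the steps vanish. Salzo's own analysis is for a single block and places further conditions on the metrics. Lee and Wright [6] obtain global rates for a single block with a Lipschitz gradient. Lauga [7] handles blocks, nonconvex penalties and a modified QUIC through the Kurdyka–Łojasiewicz inequality.

In this paper, we replace the whole cluster point analysis by one scalar inequality. Comparing the optimality condition of the subproblem with that of (1) shows that, whenever entry $(i,j)$ is visited,

$$\big(\nabla g(X_t)-\nabla g(X^*)\big)_{ij}\,(X_t-X^*)_{ij}\le o(1).$$

The iterates move slowly, so this persists between visits. Summed over the entries, the left side dominates a multiple of $\|X_t-X^*\|^2$, and convergence follows. Keeping the error term gives the local rate.

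The ingredients are classical. The descent and step-size estimates go back to [3], the level set bound is a variant of one in [2], and the unit step argument follows [4]. Comparing optimality conditions by monotonicity is the usual route to error bounds for strongly monotone problems [9, 3]. Our contribution is to make the comparison entry by entry, at a different iteration for each entry, and to derive both the global and the local theory from it. This uses the strong convexity of $g$ on level sets, so it does not replace [3] for nonconvex problems.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 proves them.

## 2 The Algorithm

We work in the space of symmetric $p\times p$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$ and the Frobenius norm $\|\cdot\|$. We set $f(X)=+\infty$ unless $X\succ0$. The derivatives of $g$ are $\nabla g(X)=S-X^{-1}$ and $\nabla^2g(X)D=X^{-1}DX^{-1}$. An approximate Hessian is a self-adjoint operator on this space. If it is supplied as a $p^2\times p^2$ matrix, we identify it with the operator that has the same quadratic form on symmetric matrices.

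We assume throughout that

$$S+Z\succ0\quad\text{for some symmetric } Z \text{ with } |Z_{ij}|\le\lambda_{ij}\text{ for all } i,j. \tag{2}$$

For a constant penalty $\lambda>0$, take $Z=\lambda I$. Under the assumptions of [2], namely positive $S_{ii}$ and positive off-diagonal weights, take a small positive multiple of $\operatorname{diag}(S)-S$. In fact (2) holds whenever (1) has a solution, with $Z=(X^*)^{-1}-S$.

**Definition 1.** *For $X\succ0$, a symmetric set $J$ of entries and $H\succ0$, the direction $D^H_J(X)$ is the minimizer of*

$$\langle\nabla g(X),D\rangle+\tfrac12\langle D,HD\rangle+h(X+D) \tag{3}$$

*over symmetric $D$ vanishing outside $J$.*

---

**Algorithm 1:** Block quadratic approximation with approximate Hessians

**Input:** $X_0\succ0$ and constants $\beta,\sigma\in(0,1)$.

**for** $t=0,1,\dots$ **do**

1. Choose $J_t$ and $H_t$, and compute $D_t=D^{H_t}_{J_t}(X_t)$.
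2. Set $\delta_t=\langle\nabla g(X_t),D_t\rangle+h(X_t+D_t)-h(X_t)$.
3. Let $\alpha_t$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$f(X_t+\alpha D_t)\le f(X_t)+\sigma\alpha\delta_t. \tag{4}$$
4. Set $X_{t+1}=X_t+\alpha_tD_t$.

---

As in the analysis of [1], the gradient and the minimizer of (3) are exact.

An entry is *fixed* at $X$ if $X_{ij}=0$ and $|\nabla_{ij}g(X)|\le\lambda_{ij}$, and *free* otherwise. BigQUIC takes $J_t$ to be the set of free entries of $X_t$. The proof in [1] also covers any sets that satisfy the Gauss–Seidel condition: for some $T$,

$$J_t\cup J_{t+1}\cup\dots\cup J_{t+T-1}\ \text{ contains every entry, for all } t. \tag{5}$$

## 3 Convergence Analysis

The main result is Theorem 1 of [1], together with the block generalization in the appendix of that paper.

**Theorem 1.** *Assume (2), and let $\eta I\preceq H_t\preceq\bar\eta I$ for all $t$, where $0<\eta\le\bar\eta$. Suppose that the sets $J_t$ are those of BigQUIC or satisfy (5). Then every line search in Algorithm 1 terminates, and $X_t$ converges to the unique solution $X^*$ of (1).*

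The proof is in Section 4.1. A faster rate requires more accurate Hessians. Let $\epsilon_t$ be the operator norm of $H_t-\nabla^2g(X_t)$, and let $\operatorname{grad}^Sf(X)$ be the subgradient of $f$ at $X$ of least norm.

**Theorem 2.** *Run BigQUIC under the assumptions of Theorem 1 with $\sigma<1/2$, and let $0<\nu\le1$. Suppose that either*

*(i) $\epsilon_t=O(\|X_t-X^*\|^\nu)$, or*

*(ii) $\epsilon_t=O(\|\operatorname{grad}^Sf(X_t)\|^\nu)$, and $\alpha_t=1$ for infinitely many $t$.*

*Then $\alpha_t=1$ for all large $t$, and $\|X_{t+1}-X^*\|=O(\|X_t-X^*\|^{1+\nu})$.*

The appendix of [1] derives this rate from its condition (21), which bounds $\epsilon_t$ by a power of the gradient of the smooth problem on the support of $X^*$. That gradient is the restriction of $\nabla g(X_t)-\nabla g(X^*)$ to the support, so the condition is a case of (i). We do not need the nondegeneracy assumption of [1], that $|\nabla_{ij}g(X^*)|<\lambda_{ij}$ whenever $X^*_{ij}=0$. We claim no converse, since changing $H_t$ on the fixed entries does not affect the iterates.

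Condition (ii) uses a computable measure of optimality. Its requirement on the steps holds automatically if $\epsilon_t\to0$, by Lemma 3(b). Without that requirement the statement is false, even for nondegenerate problems, as Section 4.4 shows.

BigQUIC builds its Hessian from an approximate inverse $\hat W_t$ of $X_t$, computed by conjugate gradients. The residual of this computation controls the rate.

**Theorem 3.** *Let $H_t$ be given by $\hat W_t\otimes\hat W_t$, and let $B_t=X_t\hat W_t-I$. Then Theorem 2 remains true with $\|B_t\|$ in place of $\epsilon_t$.*

## 4 Proofs

### 4.1 Proof of Theorem 1

#### 4.1.1 Background

Let $\mu>0$ be the least eigenvalue of the matrix $S+Z$ in (2). If $X\succ0$ has eigenvalues $x_1,\dots,x_p$, then

$$f(X)\ge\operatorname{tr}((S+Z)X)-\log\det X\ge\sum_i(\mu x_i-\log x_i).$$

Each term is bounded below and tends to infinity as $x_i\to0$ or $x_i\to\infty$. Hence $K=\{X:f(X)\le f(X_0)\}$ is compact, and $mI\preceq X\preceq MI$ on $K$ for some $m,M>0$. In particular $X^*$ exists, and it is unique by strict convexity. For $X,Y\in K$, the identity $\nabla g(X)-\nabla g(Y)=X^{-1}(X-Y)Y^{-1}$ gives

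$$\|\nabla g(X)-\nabla g(Y)\|\le m^{-2}\|X-Y\|,\qquad\langle\nabla g(X)-\nabla g(Y),X-Y\rangle\ge M^{-2}\|X-Y\|^2. \tag{6}$$

We write

$$E_t=X_t-X^*,\qquad G_t=\nabla g(X_t)-\nabla g(X^*).$$

The first lemma records two consequences of the optimality of $D_t$.

**Lemma 1.** *We have*

$$\delta_t\le-\langle D_t,H_tD_t\rangle\le-\eta\|D_t\|^2, \tag{7}$$

$$(G_t+H_tD_t)_{ij}\,(E_t+D_t)_{ij}\le0\qquad\text{for all }(i,j)\in J_t. \tag{8}$$

*Proof.* Optimality in (3) says that, for $(i,j)\in J_t$,

$$-(\nabla g(X_t)+H_tD_t)_{ij}\ \text{ is a subgradient of }\lambda_{ij}|\cdot|\text{ at }(X_t+D_t)_{ij}. \tag{9}$$

The subgradient inequality, evaluated at $(X_t)_{ij}$ and summed over $J_t$, gives $h(X_t+D_t)-h(X_t)\le-\langle\nabla g(X_t)+H_tD_t,D_t\rangle$. This is (7).

Optimality in (1) says that $-\nabla_{ij}g(X^*)$ is a subgradient of $\lambda_{ij}|\cdot|$ at $X^*_{ij}$. Subgradients of a convex function on the line are nondecreasing, so comparison with (9) gives (8). $\square$

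#### 4.1.2 Global convergence

The next lemma is all that we need from the line search. It holds for arbitrary sets $J_t$.

**Lemma 2.** *Every line search terminates, the iterates stay in $K$, and $D_t\to0$.*

*Proof.* Suppose $X_t\in K$, and let $0<\alpha\le1$ satisfy $\alpha\|D_t\|\le m/2$. Every matrix on the segment from $X_t$ to $X_t+\alpha D_t$ is $\succeq\frac m2I$, so $\nabla^2g\preceq4m^{-2}I$ there. Taylor's theorem, the convexity of $h$ and (7) give

$$f(X_t+\alpha D_t)-f(X_t)\le\alpha\delta_t+\frac{2\alpha^2}{m^2}\|D_t\|^2\le\Big(1-\frac{2\alpha}{\eta m^2}\Big)\alpha\delta_t.$$

Thus (4) holds if also $\alpha\le c:=\min\{1,(1-\sigma)\eta m^2/2\}$. So the search terminates and $X_{t+1}\in K$. Since either $\alpha_t=1$ or $\alpha_t/\beta$ was rejected,

$$\beta\min\{c\|D_t\|,\,m/2\}\le\alpha_t\|D_t\|.$$

By (4), (7) and $\alpha_t\le1$, we have $\sigma\eta(\alpha_t\|D_t\|)^2\le f(X_t)-f(X_{t+1})$. The right side tends to zero because $f(X_t)$ is nonincreasing and bounded below. Hence $D_t\to0$. $\square$

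*Proof of Theorem 1.* Assume (5). By Lemma 2, (6) and $H_t\preceq\bar\eta I$, the matrices $D_t$, $H_tD_t$, $E_{t+1}-E_t$ and $G_{t+1}-G_t$ all tend to zero.

Fix an entry $(i,j)$. For each $t$, choose $s$ with $t\le s<t+T$ and $(i,j)\in J_s$. Inequality (8) at step $s$ reads

$$\big((G_t)_{ij}+o(1)\big)\big((E_t)_{ij}+o(1)\big)\le0.$$

Since $G_t$ and $E_t$ are bounded, $(G_t)_{ij}(E_t)_{ij}\le o(1)$. Summing over all entries and using (6), we obtain

$$M^{-2}\|X_t-X^*\|^2\le\langle G_t,E_t\rangle\le o(1).$$

For BigQUIC, follow [2] and insert a step on the fixed set before each iteration. Its direction is zero, because $\nabla_{ij}g(X_t)\,d+\lambda_{ij}|d|\ge0$ for every fixed entry and every real $d$. The iterates are therefore unchanged, and the enlarged sequence of sets satisfies (5) with $T=3$. $\square$

### 4.2 Proof of Theorem 2

We now know that $E_t$, $G_t$ and $D_t$ tend to zero. Part (a) of the next lemma is (8), summed over the free set. Part (c) is needed only for condition (ii), and uses a finiteness argument familiar from polyhedral problems [10].

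**Lemma 3.** *For BigQUIC with $\sigma<1/2$, the following hold for all large $t$.*

*(a) $\eta\|X_t+D_t-X^*\|\le(\epsilon_t+m^{-3}\|E_t\|)\,\|E_t\|$.*

*(b) If $\epsilon_t\le(\frac12-\sigma)\eta$, then $\alpha_t=1$.*

*(c) If $\alpha_t=1$, then $\|\operatorname{grad}^Sf(X_{t+1})\|\le m^{-2}\|E_{t+1}\|$.*

*Proof.* (a) For large $t$, every nonzero entry of $X^*$ is nonzero in $X_t$, and hence free. So $R=E_t+D_t$ vanishes outside $J_t$, and summing (8) gives $\langle G_t+H_tD_t,R\rangle\le0$. Substituting $D_t=R-E_t$ yields

$$\eta\|R\|^2\le\langle R,H_tR\rangle\le\|H_tE_t-G_t\|\,\|R\|.$$

Since $G_t=X_t^{-1}E_t(X^*)^{-1}$, we have $\nabla^2g(X_t)E_t-G_t=-X_t^{-1}E_tG_t$. By (6) its norm is at most $m^{-3}\|E_t\|^2$, which proves (a).

(b) Taylor's theorem and (7) give

$$\begin{aligned}f(X_t+D_t)-f(X_t)&=\delta_t+\tfrac12\langle D_t,\nabla^2g(X_t)D_t\rangle+O(\|D_t\|^3)\\&\le\tfrac12\delta_t+\big(\tfrac12\epsilon_t+o(1)\big)\|D_t\|^2.\end{aligned}$$

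For large $t$ the last term is at most $(\frac12-\sigma)\eta\|D_t\|^2\le-(\frac12-\sigma)\delta_t$. So (4) holds with $\alpha=1$.

(c) We claim that $-\nabla g(X^*)$ is a subgradient of $h$ at $X_{t+1}$. At a zero entry of $X_{t+1}$, this follows from $|\nabla_{ij}g(X^*)|\le\lambda_{ij}$. A nonzero entry of $X_{t+1}$ was free at step $t$, and (9) gives

$$\nabla_{ij}g(X^*)+\lambda_{ij}\operatorname{sign}\big((X_{t+1})_{ij}\big)=-(G_t+H_tD_t)_{ij}.$$

The right side tends to zero and the left side has at most two possible values, so both vanish when $t$ is large. This proves the claim. Hence $G_{t+1}$ is a subgradient of $f$ at $X_{t+1}$, and (6) finishes the proof. $\square$

*Proof of Theorem 2.* Under (i) we have $\epsilon_t\to0$. Part (b) gives $\alpha_t=1$ for large $t$, and part (a) gives the rate.

Under (ii), suppose that $t$ is large and $\alpha_t=1$. Part (c) gives $\epsilon_{t+1}=O(\|E_{t+1}\|^\nu)$, with a constant independent of $t$. Part (b) then gives $\alpha_{t+1}=1$. By induction all later steps are unit steps, and (i) holds. $\square$

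### 4.3 Proof of Theorem 3

Let $W_t=X_t^{-1}$, so that $\hat W_t=W_t+W_tB_t$. The spectral norm is multiplicative under Kronecker products, so

$$\epsilon_t\le\|\hat W_t\otimes\hat W_t-W_t\otimes W_t\|_2\le m^{-2}\|B_t\|\,(2+\|B_t\|).$$

Both $\|X-X^*\|$ and $\|\operatorname{grad}^Sf(X)\|$ are bounded on $K$, so either hypothesis makes $B_t$ bounded. Hence $\epsilon_t=O(\|B_t\|)$, and Theorem 2 applies. $\square$

### 4.4 Demonstration of the need for unit steps

A damped step can keep an entry away from the zero that the full step would reach [11]. We use this to show that the second half of condition (ii) cannot be dropped.

Take $p=2$, $S=\frac12I$, all $\lambda_{ij}=\frac12$, $\beta=\frac12$ and any $\sigma\in(0,\frac18)$. Then $X^*=I$ and $\nabla_{12}g(X^*)=0$, so the problem is nondegenerate. Near $X^*$,

$$X(x,y)=\begin{pmatrix}1+x&y\\y&1+x\end{pmatrix}\quad\text{satisfies}\quad f(X(x,y))=2+x^2+|y|+O(|x|^3+y^2).$$

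For a small $\theta>0$, put $x_t=\theta(-3/4)^t$, $y_t=\theta^32^{-t}$ and $X_t=X(x_t,y_t)$. Then $0<y_t\le\theta x_t^2$, and all entries are free. Choose $H_t=\kappa_tI$, where

$$\kappa_t=\frac27\cdot\frac{1-(X_t^{-1})_{11}}{x_t}=\frac27+O(\theta).$$

All $O(\theta)$ terms here are uniform in $t$.

We check that BigQUIC generates this sequence. Subproblem (3) separates over the entries. By (9), its solution has diagonal entries $-\frac72x_t$ and off-diagonal entries $-y_t$. Thus $\delta_t=(-7+O(\theta))x_t^2$.

The unit step leads to $X(-\frac52x_t,0)$, which increases $f$ and is rejected. The half step leads to $X_{t+1}$ and changes $f$ by $(-\frac7{16}+O(\theta))x_t^2$. Since $\frac7{16}>\frac72\sigma$, it is accepted when $\theta$ is small enough.

The off-diagonal entries of $\operatorname{grad}^Sf(X_t)$ equal $\frac12+y_t/\det X_t>\frac12$, while $\epsilon_t$ is bounded. So $\epsilon_t=O(\|\operatorname{grad}^Sf(X_t)\|^\nu)$ for every $\nu\in(0,1]$. Yet $\|E_{t+1}\|/\|E_t\|\to3/4$, so the convergence is only linear.

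Taking $\hat W_t=\sqrt{\kappa_t}\,I$ gives the same conclusion for Theorem 3. The off-diagonal entry never vanishes, so the support identification in Lemma 7 of [1] also needs more than nondegeneracy and bounded Hessians. Theorem 1 is unaffected.
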